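# Optimal Anchored Regions for Association Rules by Sweeping and Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

An association rule over two numeric attributes is specified by a region in a grid of $n$ pixels. Sprague showed that an anchored triangular or anchored convex region of maximum gain can be found with $O(n)$ arithmetic operations, and that optimizing support or confidence is NP-hard when record counts are written in binary. We give a simpler proof of these results. For triangular regions, one sweep moves positive gain down and negative gain to the right, and the amount that falls out of the bottom of the grid is the optimum. Convex regions need no second algorithm: stacking a negated mirror image on the grid turns the convex problem into the triangular one. The hardness proof is a shortened form of Sprague's reduction.

## 1 Introduction

A basic task in Data Mining is to describe the records of a database that tend to satisfy a given condition $C$. Fukuda et al. [2] studied descriptions based on two numeric attributes. Bucketing these attributes places each record in a *pixel* $(x,y)$, where $1\le x\le n_x$ and $1\le y\le n_y$. We put $n=n_xn_y$ and draw $(1,1)$ at the lower left. Each set $R$ of pixels, or *region*, yields the association rule "records in $R$ satisfy $C$".

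Suppose that $u(R)$ records lie in $R$, and that $v(R)$ of them satisfy $C$. The rule has *support* $v(R)$ and *confidence* $v(R)/u(R)$. Given thresholds $\alpha$ and $\beta$, we call $R$ *ample* if $v(R)\ge\alpha$ and *confident* if $v(R)\ge\beta u(R)$. Its *gain* is $v(R)-\theta u(R)$ for a fixed $\theta$. More generally, we allow any real value $g(p)$ at each pixel $p$, and set $\operatorname{gain}(R)=\sum_{p\in R}g(p)$.

A region is *convex* if it is connected and meets each row and each column in a possibly empty interval. Yoda et al. [9] maximize gain over convex regions in $O(n^{1.5})$ time. Sprague [7] introduced two subclasses that can be handled faster. Call a region *anchored* if it contains every pixel below any of its pixels in the same column. An *anchored convex region* is both anchored and convex. An *anchored triangular region* is anchored and contains every pixel to the left of any of its pixels in the same row.

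We prove all three results of [7]. As there, running times count arithmetic operations and comparisons at unit cost.

**Theorem (Sprague).**

1. *An anchored triangular region of maximum gain can be found in $O(n)$ time.*
2. *An anchored convex region of maximum gain can be found in $O(n)$ time.*
3. *Given the counts $u,v$ at each pixel and rational thresholds $\alpha,\beta$, all in binary, it is NP-complete to decide whether some anchored triangular region is both ample and confident. The same holds for anchored convex regions and for convex regions.*

*Parts (1) and (2) hold for every $g$, whether or not the empty region is allowed.*

Sprague obtains (1) and (2) by dynamic programming. He uses one recurrence for triangular regions, and two more, stated without proof, for the growing and shrinking phases of a convex region. They are evaluated by means of prefix sums and running maxima. Dynamic programs for the triangular problem also appear in two-dimensional isotonic regression [6, 8]. The shortest route we know along these lines tabulates optimal triangular regions of subgrids, repeats this from the opposite side, joins the two tables at the best column, and traces back through both.

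Our proof has no subproblems, recurrences or phases. Part (1) follows from watching one sum that never decreases, and part (2) is an instance of part (1). This is where the simplification lies. For (3) we keep Sprague's idea of placing the input numbers on an antidiagonal, and only shorten the verification.

The ingredients have classical relatives. The amounts that our sweep moves down are differences of adjacent entries in a dynamic programming table. Local rules for such differences are familiar from queueing theory [4] and last-passage percolation [1, equations (4.1) and (4.2)]. Our optimality argument matches a flow with a cut, in the spirit of Picard's treatment of maximum closures [5], and the folding is suggested by the reflection principle for lattice paths. We are not aware of an earlier proof of the theorem by these means. The only outside result we use is the NP-completeness of SUBSET SUM.

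Sections 2, 3 and 4 treat the three parts in turn. The empty region is allowed until the end of Section 3, where we show how to exclude it.

## 2 Maximizing Gain over Anchored Triangular Regions by Sweeping

Add a row $0$ beneath the grid, called the *floor*, and a column $n_x+1$ to the right of the grid. Initially each grid pixel $p$ holds the amount $g(p)$, and each added pixel holds $0$. To *move* the content of $p$ to $q$ is to add it to the content of $q$ and leave $0$ at $p$.

**Sweep algorithm.**

```
1. For y = n_y down to 1:
2.     For x = 1 to n_x:
3.         If (x,y) holds a positive amount, mark (x,y) and move its content to (x,y-1).
4.         Otherwise move its content to (x+1,y).
5. r_0 = n_x.
6. For y = 1 to n_y:
7.     r_y = the largest x <= r_{y-1} with (x,y) marked, or 0 if there is none.
8. Return the set R* of grid pixels (x,y) with x <= r_y.
```

**Proposition 2.1** *The sweep algorithm returns an anchored triangular region of maximum gain in $O(n)$ time.*

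*Proof.* Each of the two passes spends constant time per pixel. The region $R^*$ is anchored triangular because $r_1\ge r_2\ge\cdots$.

Let $R$ be any anchored triangular region, and watch the total content of $R\cup\text{floor}$ during the sweep. This total starts at $\operatorname{gain}(R)$. Nothing is moved to a pixel already visited, so every grid pixel ends with content $0$. The total therefore ends at the final content $F$ of the floor, which does not depend on $R$.

A downward move carries a positive amount, and it can enter $R\cup\text{floor}$ but cannot leave it. A rightward move carries a nonpositive amount, and it can leave but cannot enter. Hence the total never decreases, and $\operatorname{gain}(R)\le F$.

For $R=R^*$, no move enters or leaves. An entering downward move would start at some $(x,y)$ with $r_y<x\le r_{y-1}$, but these pixels are unmarked. A leaving rightward move would start at a grid pixel $(r_y,y)$, but such a pixel is marked. Hence $\operatorname{gain}(R^*)=F$. $\square$

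## 3 Maximizing Gain over Anchored Convex Regions by Folding

An anchored region is determined by its column heights $h_1,\dots,h_{n_x}\in\{0,\dots,n_y\}$. It is triangular exactly when the heights are nonincreasing. Its rows $\{x:h_x\ge y\}$ are all intervals exactly when the heights are *unimodal*, that is, nondecreasing up to some term and nonincreasing from that term on. In that case the bottom row connects the region. So the anchored convex regions are those with unimodal heights.

Write $m=n_y$. The *doubled grid* has $2m$ rows, the upper half being the negated mirror image of the original:

$$g(x,\,2m+1-y)=-g(x,y)\qquad(1\le y\le m).$$

To *fold* an anchored region of the doubled grid, replace each column height $t_x$ by $\min(t_x,\,2m-t_x)$.

**Proposition 3.1** *Folding preserves gain, and maps the anchored triangular regions of the doubled grid onto the anchored convex regions of the original grid.*

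*Proof.* A column of height $t\le m$ is unchanged. In a column of height $t>m$, the $t-m$ pixels in the upper half cancel their mirror images, leaving the gain of the lowest $2m-t$ pixels. So gain is preserved.

As $t$ falls from $2m$ to $0$, the value $\min(t,2m-t)$ rises and then falls. Hence a nonincreasing sequence folds to a unimodal one. Conversely, a unimodal sequence $h$ with its peak at $k$ is the fold of the nonincreasing sequence

$$2m-h_1,\ \dots,\ 2m-h_k,\ h_{k+1},\ \dots,\ h_{n_x}.\qquad\square$$

Part (2) follows: run the sweep algorithm on the $2n$ pixels of the doubled grid, and fold the result.

Figure 1 shows an example. The floor receives $2+2+1=5$, and the row lengths $r_1,\dots,r_4$ are $3,2,1,0$. Thus $R^*$ has column heights $3,2,1$. These fold to $1,2,1$, an anchored convex region of gain $5$.

$$
\begin{array}{rrr}
-2&1&-1\\
1&-3&2\\ \hline
-1&3&-2\\
2&-1&1
\end{array}
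\qquad\qquad
\begin{array}{rrr}
-2\rightarrow&-1\rightarrow&-2\rightarrow\\
1\downarrow&-3\rightarrow&-1\rightarrow\\ \hline
0\rightarrow&3\downarrow&-2\rightarrow\\
2\downarrow&2\downarrow&1\downarrow
\end{array}
$$

*Figure 1: Left, a grid of two rows beneath its negated mirror image. Right, the amount and direction of each move.*

**Excluding the empty region.** An anchored triangular region is nonempty exactly when it contains $(1,1)$. So it suffices to add $1+\sum_p|g(p)|$ to $g(1,1)$. This raises the gains of all the nonempty ones equally and makes them positive.

For anchored convex regions, more work is needed only if the folded region is empty. In that case every anchored one-column region has gain at most $0$, so a nonempty anchored region is no better than any one of its nonempty columns. The best of the $n$ anchored one-column regions is then optimal, and summing up each column finds it in $O(n)$ time.

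## 4 NP-completeness of Optimizing Support or Confidence

An instance of SUBSET SUM consists of positive integers $a_1,\dots,a_k$ and $b$, written in binary. It asks whether $\sum_{i\in S}a_i=b$ for some $S\subseteq\{1,\dots,k\}$. This problem is NP-complete [3, problem SP13], and we may assume $b\le\sum_i a_i$.

**Proposition 4.1** *For each of the three classes of region in part (3), with input in binary, deciding whether the class contains an ample and confident region is NP-complete.*

*Proof.* The shape and counts of a proposed region can be checked in polynomial time, so the problems are in NP.

Given an instance of SUBSET SUM, take a $(k+1)\times(k+1)$ grid, and let $p_0,\dots,p_k$ be its pixels with $x+y=k+2$. Set

$$u(p_0)=v(p_0)=b,\qquad u(p_i)=3a_i,\quad v(p_i)=a_i\quad(1\le i\le k),$$

with $u=v=0$ elsewhere. Let $\alpha=2b$ and $\beta=1/2$.

For a region $R$ of any shape, let $\sigma$ be the sum of the $a_i$ with $p_i\in R$ and $i\ge1$. Let $\tau=b$ if $p_0\in R$, and $\tau=0$ otherwise. Then $v(R)=\tau+\sigma$ and $u(R)=\tau+3\sigma$, so $R$ is ample and confident exactly when

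$$2b\le\tau+\sigma\le2\tau .$$

Since $\tau\le b$, this says that $\sigma=\tau=b$. Thus any ample and confident region solves the instance.

Conversely, given a solution $S$, take $p_0$, the $p_i$ with $i\in S$, and all pixels with $x+y\le k+1$. This region has $\sigma=\tau=b$. It is anchored triangular, so it belongs to all three classes. $\square$

An algorithm maximizing confidence among ample regions, or support among confident regions, would answer this decision question. Both optimization problems are therefore NP-hard for each class. This completes the proof of the theorem.
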